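\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{One Dominant Action Is Enough: A Short Proof\\ of the Boltzmann Representation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized reinforcement learning (RL) pairs a softmax policy with a log-sum-exp value. \citet{pitis2026} characterized this pair by independence of irrelevant alternatives (IIA) and monotonicity. The hard part of that proof identifies the value, using two functional equations, a continuity argument, and an iterated maximum principle. We replace all of these with one limit. Two menus of equal softmax weight gain the same amount from a new action. As that action becomes dominant, the difference between the enlarged menus' values vanishes, so the original menus must have had equal value. This proves the full theorem under its original hypotheses. We also give a complete argument that equal choice probabilities imply equal marginal values, and show that this is the only point at which monotonicity of the value is needed.
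\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Boltzmann-rational agent facing Q-values $q$ selects action $a$ with probability proportional to $e^{\beta q_a}$ and assigns the decision the value $\frac1\beta\log\sum_a e^{\beta q_a}$. The first formula has long had an axiomatic basis in IIA \citep{luce1959}. The Boltzmann Representation Theorem of \citet[Theorem~3.1]{pitis2026} provides one for the second as well, and with it for the soft Bellman equation. Its new axiom, Value IIA, asks that the probability of an action be a function of its \emph{marginal value}, the amount a menu loses when the action is deleted.

Most of the original proof, the only one we know of, is spent identifying the inverse $f$ of this function. It derives one functional equation from two-action menus and another from three-action menus, and subtracts the intended solution from $f$. It then shows that the remainder is symmetric, excludes jumps, and extends the remainder continuously to $[0,1]$. Finally, it drives a maximizer and a minimizer to the boundary by iterating $p\mapsto p(1-p)$.

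This paper computes $f(p)$ directly, one $p$ at a time. The only analytic input to the computation is that an action of vanishing probability has vanishing marginal value, which follows from the way submenus are defined.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item A short proof of the representation theorem (Theorem~\ref{thm:boltzmann}). The theorem and its axioms are due to \citet{pitis2026}. Steps~1 and~3 are classical and unchanged in substance. The simplification is in Step~2, which compares two menus and takes a limit.
\item A complete justification that $f$ exists (Lemma~\ref{lem:inversion}). Both proofs need this fact, and the original treats it in one sentence. If the existence of $f$ is instead taken as the axiom, our proof shows that Value monotonicity can be dropped (Corollary~\ref{cor:backward}).
\end{enumerate}

\section{Merging, Dominance, and the Value of a Menu}
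\label{sec:motivation}

Suppose the policy is already known to be softmax, and call $e^{\beta q_a}$ the \emph{weight} of action $a$. The log-sum-exp formula says that the value of a menu depends only on its total weight. In the simplest case, two actions with weights $1-p$ and $p$ should together be worth as much as one action with weight $1$.

To compare these two menus, offer the same extra action in both. It competes against the same total weight, so it is chosen with the same probability and contributes the same marginal value. Any gap in value between the menus is therefore \emph{preserved}, however good the extra action is. But when the extra action is very good, the old actions are almost never chosen, and deleting them costs almost nothing. Both enlarged menus are then worth nearly the same as the extra action alone, so the gap \emph{vanishes}. A gap that is both preserved and vanishing is zero. Section~\ref{sec:axioms} gives the formal argument.

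\section{From the Axioms to the Soft Bellman Equation}
\label{sec:axioms}

\subsection{Preferences and the Bellman Relation}

The setting is that of \citet{pitis2026}. A finite Markov decision process (MDP) has states $\mathcal S$, actions $\A=\{1,\dots,n\}$, and transition probabilities $P(s'\mid s,a)$. We write $\Delta(\A)$ for the probability simplex and $H$ for Shannon entropy. A \emph{base prospect} $(s,\Pi)$ consists of a state and a deterministic, possibly history-dependent policy. The policy $a\Pi$ plays $a$ and then continues with $\Pi$.

\begin{axiom}[VNM Expected Utility]
\label{ax:vnm}
The agent ranks lotteries over base prospects by the expectation of a utility $V$.
\end{axiom}

\begin{axiom}[Dynamic Consistency]
\label{ax:dc}
For each fixed $(s,a)$, the agent ranks the prospects $(s,a\Pi)$ by $\E_{s'\sim P(\cdot\mid s,a)}[V(s',\Pi)]$.
\end{axiom}

From these axioms, \citet[Theorem~3]{pitis2019} obtains a reward $R$ and a non-negative discount $\gamma$ with $V(s,a\Pi)=R(s,a)+\gamma(s,a)\,\E[V(s',\Pi)]$. It is a hypothesis of the representation theorem that this relation extends to successors at which the agent chooses:
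\begin{equation}
Q(s,a)=R(s,a)+\gamma(s,a)\,\E_{s'\sim P(\cdot\mid s,a)}[V(s')],
\qquad 0\le\gamma(s,a)\le\bar\gamma .
\label{eq:bellman}
\end{equation}
Axioms~\ref{ax:vnm} and~\ref{ax:dc} enter the proof only through \eqref{eq:bellman} and the value of singleton menus below.

\subsection{Menus and the Axioms for Choice}

Choice is described by functions $\pi:\R^n\to\Delta(\A)$ and $V:\R^n\to\R$, which at state $s$ are evaluated at $q=Q(s,\cdot)$. For a nonempty menu $\B\subseteq\A$, the policy $\pi^\B$ and the value $V(\B)$ are their limits as the Q-values outside $\B$ tend to $-\infty$. As in \citet{pitis2026}, these limits are assumed to exist and be finite, and $V(\{a\})=q_a$. To display the Q-values we write, for example, $V_{13}(x,z)$ for $V(\{1,3\})$ at $q_1=x$, $q_3=z$.

For $a\in\B$ with $|\B|\ge2$, the marginal value of $a$ is $D_a^\B=V(\B)-V(\B\setminus\{a\})$. A joint limit can be taken in stages when the inner limit exists, so with the other Q-values fixed,
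\begin{equation}
D_a^\B\to0\qquad\text{as }q_a\to-\infty .
\label{eq:vanish}
\end{equation}

\begin{axiom}[IIA]
\label{ax:iia}
There are functions $\psi,g:\R\to\R$ such that, for every $q$:
\begin{enumerate}
\item[(a)] \emph{Policy IIA.} $\pi_a(q)/\pi_b(q)=\psi(q_a-q_b)$ for all $a\ne b$.
\item[(b)] \emph{Value IIA.} $\pi_a^\B=g(D_a^\B)$ whenever $a\in\B$ and $|\B|\ge2$.
\end{enumerate}
\end{axiom}

\begin{axiom}[Monotonicity]
\label{ax:mono}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Policy monotonicity.} $\pi_a(q)>\pi_b(q)$ whenever $q_a>q_b$.
\item[(b)] \emph{Value monotonicity.} $V$ is non-decreasing in each coordinate.
\end{enumerate}
\end{axiom}

Value monotonicity passes to every submenu by taking limits. The ratios in Policy IIA presuppose that $\pi$ has full support.\footnote{Nothing changes if the identity is imposed only when $\pi_b(q)>0$. By Policy monotonicity, every action whose Q-value is not minimal has positive probability. When $n\ge3$, every real difference occurs between two such actions, so $\psi>0$. Comparing any action with one of positive probability then gives full support.} We assume neither that $V$ is continuous or symmetric, nor that $g$ is invertible.

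\subsection{Main result}

\begin{theorem}[Boltzmann Representation; \citealp{pitis2026}]
\label{thm:boltzmann}
Consider a finite MDP with $|\A|\ge3$ and $\bar\gamma<1$, and an agent satisfying Axioms~\ref{ax:vnm} and~\ref{ax:dc} with the extension \eqref{eq:bellman}. Axioms~\ref{ax:iia} and~\ref{ax:mono} hold if and only if, for some $\beta>0$ and all $q\in\R^n$:
\begin{itemize}
\item[\textbf{(i)}] $\pi_a(q)=e^{\beta q_a}/\sum_b e^{\beta q_b}$
\hfill{\small(Boltzmann policy)}
\item[\textbf{(ii)}] $\pi(q)=\arg\max_{\hat\pi\in\Delta(\A)}\big[\sum_a\hat\pi_aq_a+\frac1\beta H(\hat\pi)\big]$
\hfill{\small(entropy representation)}
\item[\textbf{(iii)}] $V(q)=\frac1\beta\log\sum_a e^{\beta q_a}$, with $V(s)=V(Q(s,\cdot))$ in \eqref{eq:bellman}
\hfill{\small(soft Bellman equation)}
\end{itemize}
For each $\beta>0$, exactly one triple $(V^\beta,Q^\beta,\pi^\beta)$ on the MDP solves (i)--(iii).
\end{theorem}

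\begin{proof}
Given $\beta>0$, put $L(\B)=\frac1\beta\log\sum_{b\in\B}e^{\beta q_b}$. If (i) holds, then taking limits gives $\pi_a^\B=e^{\beta(q_a-L(\B))}$ on every menu, and hence
\begin{equation}
L(\B)-L(\B\setminus\{a\})=-\tfrac1\beta\log(1-\pi_a^\B).
\label{eq:lse}
\end{equation}
Thus (i) and (iii) imply Axiom~\ref{ax:iia} with $\psi(u)=e^{\beta u}$ and $g(d)=1-e^{-\beta d}$, and Axiom~\ref{ax:mono} is immediate from the formulas. For the converse, assume the two axioms.

\medskip
\noindent\textbf{Step 1 (Boltzmann policy).}
This step is classical \citep{luce1959,aczel1966}. Giving three actions the Q-values $u+v$, $v$, $0$ shows that $\psi(u+v)=\psi(u)\psi(v)$. So $\log\psi$ is additive. It is positive on $(0,\infty)$ by Policy monotonicity, and therefore increasing. With $\beta=\log\psi(1)>0$, additivity gives $\log\psi(u)=\beta u$ for rational $u$, and monotonicity extends this to all real $u$. Normalizing the ratios yields (i).

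\medskip
\noindent\textbf{Step 2 (Value and entropy representation).}
Value IIA can be inverted (Lemma~\ref{lem:inversion} below): there is a single function $f:(0,1)\to\R$ with $D_a^\B=f(\pi_a^\B)$. As $q_a$ decreases through $\R$, the probability $\pi_a^\B$ decreases through all of $(0,1)$, so \eqref{eq:vanish} says that $f(t)\to0$ as $t\downarrow0$.

Fix $p\in(0,1)$, and define $x,y$ by $e^{\beta x}=1-p$ and $e^{\beta y}=p$. An action with Q-value $z$ has the same probability against the pair $(x,y)$ as against a single action with Q-value $0$. Its two marginal values therefore agree:
\begin{equation}
V_{123}(x,y,z)-V_{12}(x,y)=V_{13}(0,z)-0 .
\label{eq:key}
\end{equation}
Let $z\to\infty$. Both $V_{123}(x,y,z)$ and $V_{13}(0,z)$ equal $z+o(1)$, because each menu reduces to $\{3\}$ by at most two deletions, and each deleted action has probability at most $e^{-\beta z}$ in the menu it leaves. So \eqref{eq:key} forces $V_{12}(x,y)=0$, and
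\[
f(p)=V_{12}(x,y)-x=-\tfrac1\beta\log(1-p).
\]
By \eqref{eq:lse}, deleting an action now leaves $V-L$ unchanged. Since $V=L$ on singletons, $V=L$ on every menu.

For (ii), substitute $q_a=L(\A)+\frac1\beta\log\pi_a$ to obtain
\[
\sum_a\hat\pi_aq_a+\tfrac1\beta H(\hat\pi)
=L(\A)-\tfrac1\beta\sum_a\hat\pi_a\log\frac{\hat\pi_a}{\pi_a}.
\]
By Gibbs' inequality, the last sum is non-negative and vanishes exactly when $\hat\pi=\pi$.

\medskip
\noindent\textbf{Step 3 (Soft Bellman equation).}
Together, $V=L$ and \eqref{eq:bellman} give (iii). For any $\beta>0$, the state values that solve (iii) are the fixed points of
\[
(\mathcal Tv)(s)=\tfrac1\beta\log\sum_a\exp\!\Big(\beta\big[R(s,a)+\gamma(s,a)\,\E_{s'\sim P(\cdot\mid s,a)}v(s')\big]\Big).
\]
If $\|v-w\|_\infty=\delta$, replacing $v$ by $w$ moves each bracket, and hence $(\mathcal Tv)(s)$, by at most $\bar\gamma\delta$. So $\mathcal T$ is a contraction of $\R^{\mathcal S}$ and has a unique fixed point $V^\beta$. This determines $Q^\beta$ through \eqref{eq:bellman} and $\pi^\beta$ through (i), and (ii) follows from (i) as above.
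\end{proof}

It remains to justify the inversion at the start of Step~2. \citet{pitis2026} does so by observing that probability and marginal value rise together with $q_a$. This orders $g$ along the marginal values reached by varying one coordinate of one menu. A discontinuous $V$ could skip values, however, so different menus must still be compared. The following lemma does this by reproducing any two marginal values in one family of two-action menus.

\begin{lemma}[Inversion]
\label{lem:inversion}
Assume the Boltzmann policy (i), Value IIA, and Value monotonicity. Then all marginal values are positive, and $g$ is one-to-one on $(0,\infty)$.
\end{lemma}

\begin{proof}
As a function of $q_a$, the marginal value $D_a^\B$ is non-decreasing, and it is one-to-one because $g(D_a^\B)=\pi_a^\B$ is. By \eqref{eq:vanish} it is therefore positive.

Suppose $g(d_1)=g(d_2)$ with $d_1,d_2>0$. Use \eqref{eq:vanish} to choose $y<0$ with $V_{12}(0,y)\le\min(d_1,d_2)$. Then $y\le V_{12}(x,y)\le d_i$ for all $x\le0$. The non-decreasing map $x\mapsto V_{12}(x,y)-d_i$ thus sends $[y-d_i,0]$ into itself, and so has a fixed point $x_i$.\footnote{Every non-decreasing map $\phi$ of a compact interval into itself has a fixed point \citep{tarski1955}. Let $S=\{x:x\le\phi(x)\}$, which contains the left endpoint, and let $c=\sup S$. Since $\phi(c)$ is an upper bound for $S$, we have $c\le\phi(c)$. Applying $\phi$ gives $\phi(c)\in S$, so $\phi(c)\le c$.} In the menu $(x_i,y)$, action~2 has marginal value $d_i$ and hence probability $g(d_i)$. The two probabilities agree, so $x_1=x_2$ by (i), and therefore $d_1=d_2$.
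\end{proof}

\subsection{An alternative axiomatization}

\citet{pitis2026} also discusses a backward reading of Value IIA, in which probability determines marginal value. The original proof uses Value monotonicity even after passing to this reading, in order to control the jumps of $f$. Ours does not, which gives a shorter list of axioms.

\begin{corollary}[Backward Value IIA]
\label{cor:backward}
Theorem~\ref{thm:boltzmann} remains true if Value IIA and Value monotonicity are together replaced by the condition that $D_a^\B=f(\pi_a^\B)$ for a single function $f$, independent of $q$, $\B$, and $a$.
\end{corollary}

\begin{proof}
The two replaced axioms were used only in Lemma~\ref{lem:inversion}, to obtain $f$. Conversely, (i) and (iii) imply the new condition by \eqref{eq:lse}.
\end{proof}

\section{Discussion}

\subsection{Foundations in earlier work}

\begin{table}[t]
\caption{The two derivations of $V=L$, starting from $D_a^\B=f(\pi_a^\B)$.}
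\label{tab:comparison}
\centering\small
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{\citet{pitis2026}} & \textbf{This paper}\\
\midrule
Identities & Two functional equations & One comparison, \eqref{eq:key}\\
Regularity of $f$ & Monotonicity, continuity, $f(0^+)=0$ & $f(0^+)=0$\\
Auxiliary function & Symmetric remainder, extended to $[0,1]$ & None\\
Identification of $f$ & Extreme Value Theorem and iteration & One limit, $z\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} compares our Step~2 with that of \citet{pitis2026}, the closest earlier work. We retain from it the three-step plan, the function $f$ and its limit at zero, and the idea of evaluating a menu one action at a time.

The three-action equation in that proof is known in information theory. It is the parameter-zero case of the fundamental equation of information, whose general solution is $f(p)=l(1-p)+c$ with $l(uv)=l(u)+l(v)$ \citep{maksa1982,gselmann2009}. Quoting this classification would shorten the original proof only by moving the work elsewhere, and we do not use it. The nearest precedent we know for our limit is in \citet[Lemma~3.6]{kolodziejek2015}, who treats a version of the equation on symmetric cones by making three of its four terms vanish at the boundary. That argument assumes continuity and relies on Maksa's classification to obtain the boundary behavior. Here the definition of a submenu supplies the boundary behavior directly.

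Merging two alternatives is a standard device, familiar from the grouping axiom of \citet{shannon1948}. For values of the form ``maximize expected reward plus a separable bonus,'' entropy is singled out both by IIA \citep{fudenberg2015} and by associativity \citep{mensch2018}. Theorem~\ref{thm:boltzmann} does not assume that form.

\subsection{Limitations and open questions}

\textbf{The domain.} The proof uses the theorem's assumption that the axioms hold for every Q-vector: Step~2 sends a Q-value to $+\infty$, and submenus are defined by sending Q-values to $-\infty$. We have not determined what the axioms force when submenus are primitive and Q-values are confined to a bounded interval.

\medskip
\noindent\textbf{The third action.} The hypothesis $|\A|\ge3$ is used in Step~1 and again to supply the dominant action in \eqref{eq:key}. No fourth action is needed, and the argument says nothing about $|\A|=2$.

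\subsection{Conclusion}

Once equal probabilities imply equal marginal values, a common extra action preserves the gap between two menus of equal weight, and a dominant one shows that the gap is zero. This identifies the log-sum-exp value, from which the soft Bellman equation follows by the standard argument.

\begin{thebibliography}{99}

\bibitem[Acz\'el(1966)]{aczel1966}
J.~Acz\'el.
\newblock \emph{Lectures on Functional Equations and Their Applications}.
\newblock Academic Press, 1966.

\bibitem[Fudenberg et~al.(2015)]{fudenberg2015}
D.~Fudenberg, R.~Iijima, and T.~Strzalecki.
\newblock Stochastic choice and revealed perturbed utility.
\newblock \emph{Econometrica}, 83(6):2371--2409, 2015.

\bibitem[Gselmann and Maksa(2009)]{gselmann2009}
E.~Gselmann and Gy.~Maksa.
\newblock Stability of the parametric fundamental equation of information for nonpositive parameters.
\newblock \emph{Aequationes Mathematicae}, 78, 2009. arXiv:1307.0656.

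\bibitem[Ko{\l}odziejek(2015)]{kolodziejek2015}
B.~Ko{\l}odziejek.
\newblock The generalized fundamental equation of information on symmetric cones.
\newblock arXiv:1501.02575, 2015.

\bibitem[Luce(1959)]{luce1959}
R.~D. Luce.
\newblock \emph{Individual Choice Behavior: A Theoretical Analysis}.
\newblock Wiley, 1959.

\bibitem[Maksa(1982)]{maksa1982}
Gy.~Maksa.
\newblock Solution on the open triangle of the generalized fundamental equation of information with four unknown functions.
\newblock \emph{Utilitas Mathematica}, 21:267--282, 1982.

\bibitem[Mensch and Blondel(2018)]{mensch2018}
A.~Mensch and M.~Blondel.
\newblock Differentiable dynamic programming for structured prediction and attention.
\newblock In \emph{International Conference on Machine Learning}, 2018. arXiv:1802.03676.

\bibitem[Pitis(2019)]{pitis2019}
S.~Pitis.
\newblock Rethinking the discount factor in reinforcement learning: A decision theoretic approach.
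\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2019.

\bibitem[Pitis(2026)]{pitis2026}
S.~Pitis.
\newblock Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies.
\newblock arXiv:2607.17316, 2026.

\bibitem[Shannon(1948)]{shannon1948}
C.~E. Shannon.
\newblock A mathematical theory of communication.
\newblock \emph{Bell System Technical Journal}, 27:379--423, 623--656, 1948.

\bibitem[Tarski(1955)]{tarski1955}
A.~Tarski.
\newblock A lattice-theoretical fixpoint theorem and its applications.
\newblock \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\end{thebibliography}
\end{document}
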